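# Cancelling Cost Reducing Paths in Arbitrary Order on Heterogeneous Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—An assignment of $n$ identical jobs to $m$ machines with convex costs and placement constraints can be made optimal by repeatedly cancelling Cost Reducing Paths (CRPs). The MEC³ algorithm of Champati and Liang selects the paths by a specific rule and needs at most $nm$ cancellations. We ask how many cancellations are possible when the order is arbitrary. An upper bound of $n^2m$ is known from singleton congestion games. We show that the worst case is $n^{2-o(1)}m$ whenever $m/\log n\to\infty$, and that it is nevertheless $O(n^2m/(\log n)^{1/4})$ for every $m$. If $m/\log n\to\infty$ and $m=n^{o(1)}$, the worst case remains $n^{2-o(1)}$ when each job can use only two machines, but it drops to $n^{3/2+o(1)}$ for the sum completion time on uniform machines. The same bounds hold for better-response sequences in the corresponding singleton congestion games with non-decreasing delays.**

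## I. Introduction

Suppose that $n$ identical jobs are to be placed on $m$ machines. Each job may use only some of the machines, and each machine has its own convex cost, which depends on the number of jobs it receives. Champati and Liang [1], extending the work of Harvey et al. [2], showed that an assignment minimizes the sum cost exactly when it admits no Cost Reducing Path (CRP). Any procedure that keeps cancelling CRPs therefore ends at an optimum.

On identical machines, every order of cancellation takes $O(nm)$ steps [2]. The authors of [1] remark that this analysis does not carry over to heterogeneous machines. They obtain a bound of $nm$ for their algorithm MEC³, which always starts a path at a remaining machine of maximum differential cost. This leaves a basic question: *how much does the selection rule matter, and how does the answer depend on the kind of heterogeneity?*

The question is relevant to any system in which machines hand over jobs without central coordination. It also contains the case in which single jobs move selfishly, known as a singleton congestion game. For these games Ieong et al. [3] proved the standard bound of $n^2m$ steps, and their argument applies to CRPs as well. The published lower bounds that we know of are of order at most $nm$. We reduce this gap to a factor of $n^{o(1)}$ when $m/\log n\to\infty$. Our contributions are as follows.

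- If $m/\log n\to\infty$, there are convex costs that allow $n^{2-o(1)}m$ successive cancellations, each of which moves a single job. Hence the rule of MEC³ can save a factor of $n^{1-o(1)}$, and neither exponent in $n^2m$ can be lowered.
- Under the same condition on $m$, there can be $n^{2-o(1)}$ cancellations even if each job can use only two machines. Every step is then a best response. The upper bound in this case is $2n^2$.
- For every $m$ and all convex costs, there are $O(n^2m/(\log n)^{1/4})$ cancellations. Thus the order $n^2m$ is not attained.
- For the sum completion time on uniform machines, there are $O((nm)^{3/2}\log n)$ cancellations, and there can be $n^{3/2-o(1)}m$ if $m/\log n\to\infty$.

Section II formulates the problem. Sections III and IV prove the lower and upper bounds for general convex costs, and Section V treats uniform machines. Section VI discusses related work, and Section VII concludes.

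## II. Problem Formulation

### A. Cancellation Sequences

We use the model of [1]. A bipartite graph $G=(U\cup V,E)$ joins each of the $n$ jobs in $U$ to the machines in $V=\{v_1,\dots,v_m\}$ that it may use. A *semi-matching* assigns every job to one such machine, and $x_i$ denotes the resulting load of $v_i$. The sum cost is $\sum_i g_i(x_i)$, where each $g_i$ is convex. The differential costs $\beta_i(k)=g_i(k)-g_i(k-1)$ are therefore non-decreasing in $k$.

An alternating path from $v_i$ to $v_j$ is a chain of reassignments that lowers $x_i$ by one, raises $x_j$ by one, and preserves the other loads. It is a CRP if

$$\beta_i(x_i)>\beta_j(x_j+1),$$

and carrying out the reassignments *cancels* it. A cancellation is *direct* if it reassigns only one job.

**Definition 1.** *$L(n,m)$ is the largest number of successive cancellations, over all graphs with $n$ jobs and $m$ machines, all convex costs, and all initial semi-matchings.*

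We define $L_{\rm u}(n,m)$ in the same way for the sum completion time on *uniform machines*, where $g_i(k)=s_ik(k+1)/2$ and $\beta_i(k)=s_ik$ for some $s_i>0$. We define $L_{\rm id}(n,m)$ for *identical machines*, where all $g_i$ are equal. Logarithms are to base two, and all implied constants are absolute.

*Remark 1:* Regard the jobs as players and $\beta_i$ as the delay function of $v_i$. Up to a constant, the sum cost is then Rosenthal's potential [4], and the direct cancellations are exactly the better responses. Our lower bounds use only direct cancellations, while our upper bounds allow all CRPs.

### B. Slots and Moves

Machine $v_i$ has a *slot* $(i,k)$ of cost $\beta_i(k)$ for each $1\le k\le\deg(v_i)$. These are the cost centers of [1]. The slot is *occupied* if $k\le x_i$.

A cancellation acts on the slots as a *move*. It vacates the highest occupied slot of one machine, its *origin*, and fills the lowest vacant slot of another, its *destination*, which is strictly cheaper. If $G$ is complete, every such move can be made by a direct cancellation. Moreover, any total order on the slots that agrees with the index $k$ on each machine comes from convex costs, since we may take each slot's rank as its cost.

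Number the slots $1,\dots,|E|$ by non-decreasing cost, keeping the slots of each machine in order. A move from $\sigma$ to $\sigma'$ *crosses* $t$ if $\sigma'<t\le\sigma$. Let $N(t)$ be the number of occupied slots numbered $t$ or higher. The next lemma is the ranking argument of [3], [5].

**Lemma 1.** *In any sequence of cancellations, each $t$ is crossed at most $n$ times. Hence each slot is the origin of at most $n$ moves, and there are at most $n|E|\le n^2m$ moves.*

*Proof.* A move lowers $N(t)$ by one if it crosses $t$, and otherwise leaves it unchanged. Every move crosses its own origin. □

### C. Choice of Parameters

The lower bounds assume $n\ge16$ and $m\ge4\log n$. They use the parameters

$$\lambda=\min\left\{\frac{m}{\log n},\,2^{\sqrt{\log n}}\right\},\qquad \varepsilon=\frac1{\log\lambda},\qquad w=\lfloor\lambda\rfloor. \tag{1}$$

Note that $\varepsilon\to0$ when $n\to\infty$ and $m/\log n\to\infty$. We have $1/\sqrt{\log n}\le\varepsilon\le1/2$ and $4\le w\le\lambda\le n^\varepsilon$. If $d\ge0$ is an integer with $(3w)^d\le n$, then $d\le\varepsilon\log n$. Since $\varepsilon\log n\ge2$, it follows that

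$$2^d\le n^\varepsilon,\qquad d(w-1)+2\le\lambda\varepsilon\log n\le\min\{m/2,\;n^{2\varepsilon}\}. \tag{2}$$

## III. Long Sequences for General Convex Costs

In this section we construct a small group of machines that performs many moves for each job passing through it. We then connect such groups in series.

### A. Pipes

**Definition 2.** *A pipe consists of some machines, a finite ordered set of their slots, and a sequence of moves called a round. The moves may also take jobs from an external source, which lies above all these slots, and give jobs to an external sink, which lies below them. No move goes straight from the source to the sink. A round has two parts:*

1. *the fill, which takes the pipe from empty to full without using the sink;*
2. *the run, which takes the pipe from full to empty.*

Let $C$ be the number of slots of a pipe, $P$ the number of jobs that a round takes from the source, and $Y$ the number of moves in a round. The fill takes $C$ jobs from the source. The run takes $P-C\ge0$ further jobs and gives $P$ jobs to the sink.

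**Lemma 2.** *For all integers $w\ge2$ and $d\ge0$, there is a pipe with $d(w-1)+1$ machines, $P\le(3w)^d$, and $Y\ge w^{2d}$.*

*Proof.* For $d=0$, take one machine with one slot and pass one job through it.

Given a pipe with parameters $C,P,Y$, stack $w$ copies $\Pi_1,\dots,\Pi_w$ of its slots *on the same machines*. Add $w-1$ new machines $S_1,\dots,S_{w-1}$, called buffers, with $P$ slots each. Order the slots as

$$\Pi_1<S_1<\Pi_2<\dots<S_{w-1}<\Pi_w.$$

Write $S_0$ for the new sink and $S_w$ for the new source. Whenever the copies below $\Pi_j$ are full and those above it are empty, the old moves can be performed in $\Pi_j$ with source $S_j$ and sink $S_{j-1}$, provided that these have enough jobs and room. We use two procedures.

- An *ascent* starts with all copies empty and $C$ jobs in each buffer. It performs the fill of $\Pi_j$ for $j=1,\dots,w$. It ends with all copies full and all buffers empty.
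- A *descent* starts with all copies full and all buffers empty. It performs the run of $\Pi_j$ for $j=w,\dots,1$. Each buffer first receives $P$ jobs and then gives away $P-C$. It ends with all copies empty and $C$ jobs in each buffer.

The new fill moves $C$ jobs from the source to each buffer, performs an ascent, and then moves $P$ jobs from the source to each buffer. The new run empties the buffers into the sink, performs $w$ descents separated by $w-1$ ascents, and empties the buffers into the sink again.

Each of the $w$ copies performs $w$ complete rounds, so the new round has $Y'\ge w^2Y$ moves. Counting the jobs given to the sink, we obtain

$$P'=(w-1)P+wP+(w-1)C,$$

so $wP\le P'\le3wP$. The lemma follows by induction. □

### B. Lower Bound for $L(n,m)$

**Theorem 1.** *If $n\ge16$ and $m\ge4\log n$, then $L(n,m)\ge n^{2-O(\varepsilon)}m$, with $\varepsilon$ as in (1). This holds for a complete graph and direct cancellations. In particular, if $m\ge2^{\sqrt{\log n}}\log n$, then*

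$$L(n,m)\ge\frac{n^2m}{2^{O(\sqrt{\log n})}}.$$

*Proof.* Let $d$ be the largest integer with $(3w)^d\le n$. By (2),

$$w^d>\frac{n}{3^{d+1}w}\ge n^{1-O(\varepsilon)}.$$

Put $q=d(w-1)+2$ and $r=\lfloor(m-1)/q\rfloor$. Again by (2),

$$r\ge m/q-1\ge m/(2q)\ge mn^{-O(\varepsilon)}.$$

Take $r$ pipes from Lemma 2 on disjoint sets of machines, together with further machines $R_0,\dots,R_r$. This uses $rq+1\le m$ machines. From highest to lowest, order the slots as those of $R_0$, the first pipe, $R_1$, the second pipe, and so on. A pipe uses at most $C\le P\le n$ slots on each of its machines, and we let these be the machine's first slots. All unused slots go at the top of the order.

Start with all jobs on $R_0$. For $j=1,\dots,r$, perform one round of pipe $j$ with source $R_{j-1}$ and sink $R_j$. This gives at least $rw^{2d}\ge n^{2-O(\varepsilon)}m$ moves. □

### C. Two Machines per Job

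A job that can use only two machines must alternate between them. To use the pipes in this setting, we show that their traffic is balanced. The *net flow* from one machine to another is the number of moves made so far in that direction, minus the number made in the opposite direction.

**Lemma 3.** *In the pipes of Lemma 2, the net flow between any two machines of the pipe is at most $P$ in absolute value throughout a round, and it is zero at the end.*

*Proof.* The claim is vacuous for $d=0$. Suppose that it holds for the old pipe. Each old machine $v$ begins and ends a round empty, and has zero net flow to the other old machines. It therefore receives from the source exactly as many jobs as it gives to the sink. Call this number $p_v\le P$.

In the new pipe, two buffers never exchange jobs. For two old machines, completed rounds contribute no net flow, and each copy has at most one unfinished round. Their net flow is thus at most $wP\le P'$ in absolute value, and it ends at zero.

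Finally, consider an old machine $v$ and a buffer $S_j$. Jobs go from $S_j$ to $v$ only in $\Pi_j$, and from $v$ to $S_j$ only in $\Pi_{j+1}$. During the $r$th ascent and the $r$th descent, both totals lie between $(r-1)p_v$ and $rp_v$. Both end at $wp_v$. □

**Theorem 2.** *If $n\ge16$ and $m\ge4\log n$, there is an instance in which every job can use exactly two machines and which allows $n^{2-O(\varepsilon)}$ successive direct cancellations. No such instance allows more than $2n^2$ cancellations.*

*Proof.* The upper bound is Lemma 1. For the lower bound, take a pipe from Lemma 2. With its source and sink it has $z=d(w-1)+3$ machines. Choose the largest $d$ with $z^2(3w)^d\le n$. By (2) and the maximality of $d$, we have $z\le m$ and $w^d\ge n^{1-O(\varepsilon)}$.

For every pair of these $z$ machines, create $2P$ jobs that can use exactly this pair, and place $P$ of them on each member. This uses $z(z-1)P\le n$ jobs. Any remaining jobs can use the source and the sink, and stay on the sink.

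Put the first $(z-1)P$ slots of each pipe machine, and all slots of the sink, at the bottom of the order. The next slots of each pipe machine serve as its pipe slots. Put all other slots, including those of the source, at the top.

The pipe is now empty, and we perform one round. Each move is made by a job that belongs to the pair of machines concerned. Such a job is always available, because no net flow exceeds $P$. This holds within the pipe by Lemma 3, and for the source and sink by the definition of $P$. The round has at least $w^{2d}$ moves. □

*Remark 2:* In Theorem 2 the moving job has only one alternative, so every step is a best response.

## IV. An Upper Bound Below $n^2m$

Lemma 1 can be nearly tight only if many moves start on machines that hold a large share of the jobs. Few machines can do so at the same time. In this section we show that such moves are rare compared with the total number of crossings, unless many crossings occur at slots of small index.

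### A. Phases and Labels

Let $\theta\ge2$ be an integer and put $\kappa=n/\theta$. A slot $(i,k)$ is *low* if $k\le2\theta$. Fix a *phase*, that is, $\theta$ consecutive moves. A machine is *tall* if its load at the start of the phase exceeds $\theta$. There are fewer than $\kappa$ tall machines, and the other machines occupy only low slots throughout the phase.

Let $f(t)$ be the number of moves of the phase that cross $t$. Then $f(1)=f(|E|+1)=0$. The difference $f(t)-f(t+1)$ is the decrease in the occupancy of slot $t$ over the phase, so

$$|f(t)-f(t+1)|\le1. \tag{3}$$

Define

$$D=\sum_tf(t),\qquad\Lambda=\sum_{t\text{ low}}\bigl(f(t)+f(t+1)\bigr).$$

We have $D\ge\theta$. By (3), $f$ must climb to its maximum and return to zero in unit steps, so $\max_tf(t)\le\sqrt D$.

Now fix a tall machine $v$. We call its slots *own*, and we call the low slots of all other machines *spare*. A *departure* is a move of the phase whose origin is an own slot. There are at most $f(\sigma)$ departures from $\sigma$.

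**Definition 3.** *The label of a departure is the set of tall machines other than $v$ that have an occupied slot above its origin just before it takes place.*

There are at most $2^\kappa$ labels. The definitions give the following property.

**Property 1.** *Just before a departure with origin $\sigma$ and label $A$:*

1. *every slot $t\le\sigma$ that is own or belongs to a machine in $A$ is occupied;*
2. *every occupied slot $t>\sigma$ is spare or belongs to a machine in $A$.*

Let $H_0\ge2$ be the power of two with $D^{1/4}\le H_0<2D^{1/4}$. We count the departures separately, according to whether their origin is crossed at least $H_0$ times.

### B. Frequently Crossed Origins

**Lemma 4.** *At most $12\Lambda+16\cdot2^\kappa D^{3/4}$ departures have an origin $\sigma$ with $f(\sigma)\ge H_0$.*

*Proof.* Fix a power of two $H\ge H_0$, and consider only origins with $H\le f(\sigma)<2H$. Divide the slots into consecutive blocks of length $H/2$, the last possibly shorter. Call a block *relevant* if it contains such an origin. By (3) and $f(|E|+1)=0$, a relevant block has full length, and $H/2<f<5H/2$ on it. Hence there are at most $4D/H^2$ relevant blocks.

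Let $I$ be a relevant block. An own slot $\sigma\in I$ is *bad* if some interval $(\sigma,t]\subseteq I$ contains more spare slots than own slots. Otherwise it is *good*.

For a bad slot, the corresponding interval $[\sigma,t]$ contains at least as many spare slots as own slots. By repeatedly taking the lowest uncovered bad slot, we cover all bad slots with disjoint intervals of this kind. Thus $I$ has no more bad slots than spare slots. The departures under consideration from bad slots of $I$ therefore number at most

$$2H\cdot|\{t\in I:t\text{ spare}\}|\le4\sum_{t\in I,\ t\text{ spare}}f(t).$$

A slot $t$ lies in a relevant block for at most three values of $H$, since this requires $2f(t)/5<H<2f(t)$. Over all blocks and all $H$, bad slots account for at most $12\Lambda$ departures.

For the good slots, fix a label $A$. At any moment, define

$$Z(t)=N(t)+|\{t'<t: t'\text{ is own or belongs to a machine in }A\}|.$$

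We claim that, just before a departure with label $A$ from a good slot $\sigma\in I$,

$$Z(\sigma)\le Z(t)\qquad\text{for all }t\in I. \tag{4}$$

For $t<\sigma$, this follows from the first part of Property 1. For $t>\sigma$, the second part shows that $Z(t)-Z(\sigma)$ is at least the number of own slots in $(\sigma,t)$ minus the number of spare slots there. This is non-negative because $\sigma$ is good.

Give such a departure the value $Z(\sigma)$. Take two of them, with origins $\sigma,\sigma'$ and functions $Z,Z'$, where the primed one is later. The earlier departure crosses $\sigma$, so (4) gives

$$Z'(\sigma')\le Z'(\sigma)\le Z(\sigma)-1.$$

In the other direction, (4) gives

$$Z(\sigma)\le Z(\sigma')\le Z'(\sigma')+f(\sigma')<Z'(\sigma')+2H.$$

The values are thus distinct integers that differ by less than $2H$. There are at most $2H$ such departures for each block and label. Summing over powers of two, the total is at most

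$$\sum_{H\ge H_0}\frac{4D}{H^2}\cdot2^\kappa\cdot2H\le16\cdot2^\kappa D^{3/4}.\qquad\square$$

### C. Rarely Crossed Origins

**Lemma 5.** *For every $0<\eta\le1/2$, at most $4\Lambda/\eta+32\eta D+6\cdot2^\kappa D^{3/4}$ departures have an origin $\sigma$ with $f(\sigma)<H_0$.*

*Proof.* Let $X$ be the set of these origins. It suffices to bound $\sum_{\sigma\in X}f(\sigma)$. We first pair most slots of $X$ with spare slots, and then charge each pair to $\Lambda$ or to $D$.

For each label $A$ that occurs, let $\sigma_A^-$ and $\sigma_A^+$ be the lowest and highest origins of departures with that label. Call $J_A=(\sigma_A^-,\sigma_A^+]$ its *span*. Choose a minimal subfamily of the spans with the same union. Since spans are intervals, every slot lies in at most two chosen spans.

For a chosen span $J_A$, let $M^-$ and $M^+$ be the semi-matchings just before departures with label $A$ from $\sigma_A^-$ and $\sigma_A^+$, respectively. By Property 1:

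- every own slot of $J_A$ is vacant in $M^-$ and occupied in $M^+$;
- every slot of $J_A$ that is occupied in $M^-$ and vacant in $M^+$ is spare.

Regard the moves between these two moments, whichever comes first, as arcs from origins to destinations. The resulting multigraph is acyclic. At each slot, the out-degree minus the in-degree equals the decrease in occupancy. The arcs therefore decompose into descending paths that pair the vacated slots with the newly filled slots.

Each own slot of $J_A$ is joined in this way to a *partner*, which is spare or lies outside $J_A$. The paths share no move, so at most $f(t)$ of them cross any given $t$. A path with exactly one end in $J_A$ crosses $\sigma_A^-+1$ or $\sigma_A^++1$. Hence at most $2\sqrt D$ own slots of $J_A$ have a partner outside it.

Remove these slots, and all slots $\sigma_A^-$, from $X$. Their contribution to the sum is at most

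$$2^\kappa(2\sqrt D+1)H_0\le6\cdot2^\kappa D^{3/4}.$$

For each remaining $\sigma$, fix a chosen span containing it, and let $\pi(\sigma)$ be its spare partner there. The path joining them stays inside that span. Each spare slot is thus used at most twice, and each $t$ is crossed by at most $2f(t)$ of these paths.

For such a $\sigma$, let $H\ge1$ be the power of two with $H\le f(\sigma)<2H$. There are two cases.

*Case 1: $f(\pi(\sigma))+f(\pi(\sigma)+1)\ge\eta H$.* Then $f(\sigma)$ is at most $2/\eta$ times the term of $\pi(\sigma)$ in $\Lambda$. These slots contribute at most $4\Lambda/\eta$.

*Case 2: $f(\pi(\sigma))+f(\pi(\sigma)+1)<\eta H$.* Let $Q=[t_1,t_2]$ be the maximal interval containing $\sigma$ on which $f\ge\eta H$. Neither $\pi(\sigma)$ nor $\pi(\sigma)+1$ lies in $Q$, so the path crosses $t_1-1$ or $t_2+1$. At both points $f<\eta H$. Hence fewer than $4\eta H$ slots in this case share the pair $(H,Q)$, and together they contribute at most $8\eta H^2$.

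By (3) and $\eta\le1/2$, the interval $Q$ contains a slot with $f=y$ for every integer $y\in(H/2,H]$. These slots contribute at least $H^2/4$ to $D$, and different pairs $(H,Q)$ use different slots. Case 2 therefore contributes at most $32\eta D$. □

### D. Upper Bound for $L(n,m)$

**Theorem 3.** *For all $n\ge2$ and all $m$,*

$$L(n,m)=O\!\left(\frac{n^2m}{(\log n)^{1/4}}\right).$$

*Proof.* By Lemma 1 we may assume that $n$ is large. Put

$$\theta=\lceil8n/\log n\rceil,\qquad\eta=(\log n)^{-1/2},\qquad\delta=(\log n)^{-1/4}.$$

Divide the sequence into phases, ignoring fewer than $\theta\le n$ moves at the end. In every phase,

$$2^\kappa D^{3/4}\le n^{1/8}\theta^{-1/4}D=O(\eta D).$$

By Lemmas 4 and 5, each tall machine then has $O(\Lambda/\eta+\eta D)$ departures in the phase. By Lemma 1, the values $D$ sum over all phases to at most $n^2m$, and the values $\Lambda$ sum to at most $4\theta nm$. Hence the values $\Lambda/\eta+\eta D$ sum to $O(\eta n^2m)$.

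At most $2\delta n^2m$ moves have an origin $(i,k)$ with $k\le2\delta n$, again by Lemma 1. Any other move leaves a machine whose load at the start of the phase exceeded $2\delta n-\theta\ge\delta n\ge\theta$. Such machines are tall, and each phase has at most $1/\delta$ of them. The total number of moves is therefore $O((\delta+\eta/\delta)n^2m)=O(\delta n^2m)$. □

## V. Uniform Machines

In Lemma 2, the slots of a buffer are concentrated between two copies of the old pipe. A uniform machine cannot do this, because its slots are evenly spaced. We show that this restriction lowers the exponent of $n$ to $3/2$ when there are few machines.

### A. Lower Bound for $L_{\rm u}(n,m)$

Call a pipe *uniform of height $\ell$*, where $\ell$ is a positive integer, if each of its machines has a positive integer speed $a$ and slots at levels $1/a,2/a,\dots,\ell$. Every move between its slots must go to a strictly lower level. Note that $\ell\le C\le P$.

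**Lemma 6.** *For all integers $w\ge2$ and $d\ge0$, there is a uniform pipe with $d(w-1)+1$ machines, $P\le(3w)^{2d}$, and $Y\ge w^{3d}$.*

*Proof.* For $d=0$, take one machine with $a=\ell=1$.

Given a uniform pipe, extend its machines to height $(2w+1)\ell$. Divide $(0,(2w+1)\ell]$ into bands of height $\ell$, open at the bottom, and name them

$$B_0<\Pi_1<B_1<\dots<\Pi_w<B_w.$$

Since $\ell$ and the speeds are integers, the old machines have a translate of their $C$ original slots in every band.

Add buffers $S_1,\dots,S_{w-1}$ of speed $\lceil2P/\ell\rceil$. Each has between $2P$ and $3P$ slots in every band. We say that $S_j$ *holds* $y$ jobs if its slots below $B_j$, and exactly $y$ further slots, are occupied. As long as $0\le y\le2P$, it gives and receives jobs within $B_j$. Let $S_0$ be the sink and $S_w$ the source.

- A *descent* starts with the old machines full and every buffer holding zero. For $j=w,\dots,1$, move the $C$ jobs of the old machines in $B_j$ to $S_{j-1}$, and then perform the run of $\Pi_j$ with source $S_j$ and sink $S_{j-1}$. Finally, move the jobs of the old machines in $B_0$ to the sink. Each buffer receives $C+P\le2P$ jobs and then gives away $P-C$, so it ends holding $2C$.
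- An *ascent* starts from this state. For $j=1,\dots,w$, fill the old machines' slots in $B_{j-1}$ from $S_j$, and then perform the fill of $\Pi_j$ from $S_j$. Finally, fill their slots in $B_w$ from the source. This restores the starting state of a descent.

The new fill occupies all slots straight from the source. The new run first sends jobs to the sink until every buffer holds zero. It then performs one descent, followed by $w^2$ ascent–descent pairs, and finally sends all remaining jobs to the sink. Thus $Y'\ge w^3Y$. Also,

$$C'\le(2w+1)\bigl(C+3(w-1)P\bigr)\le6w^2P,$$

$$P'=C'+(P-C)+w^2(P+C)\le9w^2P.$$

The lemma follows by induction. □

**Theorem 4.** *If $n\ge16$ and $m\ge4\log n$, then $L_{\rm u}(n,m)\ge n^{3/2-O(\varepsilon)}m$. This holds for a complete graph and direct cancellations.*

*Proof.* Let $d$ be the largest integer with $(3w)^{2d}\le n$. By (2), $w^{3d}\ge n^{3/2-O(\varepsilon)}$. Connect pipes from Lemma 6 in series, as in Theorem 1.

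To realize the required order, give a pipe machine of speed $a$ the parameter $s_i=\gamma/a$, with one factor $\gamma>0$ for each pipe. Going down the series, choose each factor, and the parameter of each $R_j$, so small that the slots used there are cheaper than all slots of the preceding machines. □

### B. Upper Bound for $L_{\rm u}(n,m)$

**Lemma 7.** *On uniform machines, for every machine $v_i$ and every integer $c\ge1$, there are $O(n^{3/2}m^{1/2})$ moves with an origin $(i,k)$ such that $c\le k<2c$.*

*Proof.* Let $T$ be the number of these moves. By Lemma 1, $T\le n\min\{c,n\}$. We may therefore assume that $m\le n/16$ and $c\ge\sqrt{n/m}$. Scale the costs so that $s_i=1$, and put

$$b=\left\lceil c\sqrt{m/n}\right\rceil\le2c\sqrt{m/n}\le c/2.$$

Fix a residue class modulo $b$. Let $t_1<\dots<t_p$ be its members in $[c,2c)$, and let $t_0=t_1-b\ge c/2$. For $0\le r\le p$, let $y_r$ be the number of occupied slots whose cost lies in the *cell* $[t_r,t_r+b)$. Two facts hold whenever the total load is at most $n$.

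1. We have $y_r\le K:=2nb/c+m$. A machine $v_j$ that contributes to $y_r$ has $s_jx_j\ge c/2$, so it contributes at most $b/s_j+1\le2bx_j/c+1$.
2. Each machine contributes at least $-1$ to $y_{r-1}-y_r$. If it has an occupied slot in cell $r$, then all its slots in cell $r-1$ are occupied, and the numbers of multiples of $s_j$ in the two cells differ by at most one.

Consider the potential $\Psi=\sum_ry_r^2$, which lies in $[0,nK]$. Say that a move *passes* $t_r$ if its origin costs at least $t_r$ and its destination costs less. By Lemma 1, each $t_r$ is passed at most $n$ times.

For a given move, let $\hat y_r$ denote the counts after the origin is vacated and before the destination is filled. Adding one occupied slot to cell $r$ in this state raises $\Psi$ by $2\hat y_r+1$. If both ends of the move lie in cells, the change in $\Psi$ is therefore

$$2\sum_{r\ge1:\ t_r\text{ is passed}}(\hat y_{r-1}-\hat y_r). \tag{5}$$

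If the origin lies above all cells, (5) is still a lower bound, provided that the move does not pass $t_0$. For a move that passes $t_0$, the change is at least (5) minus $2K+1$. A move entirely below $t_0$ changes nothing.

By the second fact, every summand in (5) is at least $-m$. If the origin is $(i,t_r)$, then $v_i$ contributes exactly $b$ to summand $r$, which is then at least $b-m$. Let $T'$ count the moves from $(i,t_1),\dots,(i,t_p)$. Summing over the whole sequence gives

$$nK\ge2(bT'-mnp)-n(2K+1),$$

and so $bT'\le mnp+2nK$. Over the $b$ residue classes, the values of $p$ sum to $c$. Hence

$$T\le\frac{mnc}{b}+\frac{4n^2b}{c}+2nm=O(n^{3/2}m^{1/2}).\qquad\square$$

Summing Lemma 7 over all machines and all powers of two $c\le n$ proves the following theorem.

**Theorem 5.** *For all $n\ge2$ and all $m$, $L_{\rm u}(n,m)=O((nm)^{3/2}\log n)$.*

### C. Comparison of the Machine Models

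**Corollary 1.** *If $n\to\infty$, $m/\log n\to\infty$, and $m=n^{o(1)}$, then*

$$L_{\rm id}(n,m)=n^{1+o(1)},\qquad L_{\rm u}(n,m)=n^{3/2+o(1)},\qquad L(n,m)=n^{2+o(1)}.$$

*Proof.* The last two estimates follow from Theorems 1, 3, 4 and 5. The first is known [2], and we recall the reason. On identical machines a move requires $x_i\ge x_j+2$, so it lowers the sum of the absolute load differences over all pairs of machines. This sum is an integer at most $nm$. Conversely, $\lfloor n/2\rfloor$ moves are possible on two machines with a strictly convex cost. □

## VI. Related Work

### A. General Convex Costs

The model, the CRP optimality criterion for machine-specific costs, and the bound of $|E|$ iterations for MEC³ are due to Champati and Liang [1]. Other work also analyzes specific ways of choosing improvements, including the divide-and-conquer cancelling of Fakcharoenphol et al. [6] and steepest descent for M-convex functions [7]. Our lower bounds concern unrestricted orders and do not limit such algorithms.

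The closest earlier result is the $n^2m$ bound of Ieong et al. [3], which Ackermann, Röglin and Vöcking [5] extended to matroid congestion games. To our recollection, its tightness is also raised in Ackermann's dissertation [8], so we do not claim the question as new for games. Theorem 3 improves the bound for non-decreasing delays, and Theorem 1 shows that no polynomial improvement is possible. Ackermann and Röglin [9] obtained quadratic convergence times for two-choice games on cycles, in a player-specific model with as many resources as players. Theorem 2 reaches nearly quadratic length with common delays and only slightly more than $\log n$ resources.

### B. Uniform and Identical Machine Models

Harvey et al. [2] developed CRP cancelling for identical machines and bounded its number of iterations. Even-Dar, Kesselman and Mansour [10] studied selfish migration under arbitrary and specific schedules, for several machine models and for both weighted and unit jobs. We are not aware of earlier work that identifies the exponent $3/2$ for unit jobs on few uniform machines.

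## VII. Conclusion

We have determined the worst-case number of CRP cancellations under general convex costs up to a factor of $n^{o(1)}$, provided that $m/\log n\to\infty$. It is $n^{2-o(1)}m$, although it is always $o(n^2m)$. If in addition $m=n^{o(1)}$, the exponent of $n$ is $1$ for identical machines, $3/2$ for the sum completion time on uniform machines, and $2$ for general convex costs. MEC³ keeps the exponent at $1$ in all three cases.

Two finer questions remain open. For $m\ge2^{\sqrt{\log n}}\log n$, our bounds place $n^2m/L(n,m)$ only between $\Omega((\log n)^{1/4})$ and $2^{O(\sqrt{\log n})}$. For uniform machines with $m$ polynomial in $n$, our bounds differ by a factor of about $\sqrt m$.
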